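# Solving Zero-Sum POSGs with the Tightest Sound Backup

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-based planning for zero-sum partially observable stochastic games (zs-POSGs) solves one linear program per sampled occupancy state. The program of Escudie, Sabatelli and Dibangoye has a constraint for each stored α-vector and each opponent history. We show that some games need exponentially many α-vectors, in a power of the number of histories, if the value function is to be an accurate lower bound. We then construct a backup that stores inequalities instead and lets any history reuse any stored plan. It is a linear program of size linear in the number of samples. It is sound, and no sound operator can obtain a larger value from the same data. In every game, a number of constraints polynomial in the number of histories suffices for zero error. The samples need not be indexed by histories, so the programs can also be kept at a size independent of the stage. We prove a stronger error bound for point-based value iteration and derive running times polynomial in the horizon for games with delayed information.

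## 1 Introduction

Dynamic programming handles partial observability by planning over distributions. Åström [2] did this for a single controller. Occupancy states carried the idea to teams [6] and to zs-POSGs [19, 5]. Escudie, Sabatelli and Dibangoye [7] wrote the zero-sum backup as a linear program, polynomial in the size of the value function and the number of histories, and used it in point-based value iteration (PBVI) [16]. Later versions exploit public observations [8] and split the backup into two sparser sub-stages [9]. All three store sets of α-vectors indexed by histories.

Two features limit these programs. The first is the number of α-vectors. They enter through a minimum, so keeping only a sample of them can overestimate the value, while keeping enough of them can make the program doubly exponential in the horizon. The second is the indexing by histories. A stored solution can be reused only by the history for which it was computed, so the programs grow exponentially with the stage. This second limitation also affects the sound operator of Delage et al. [5].

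This paper addresses both. Our main result is an exact linear program for the greedy backup of a new representation (Theorem 1), which is the tightest sound backup given the stored data (Theorem 2). It yields an exploitability bound that improves the error bound of [7] under a weaker sampling assumption (Theorem 3). It also gives a further exponential drop in constraints: with $N$ histories, $O(|X|N^3)$ constraints always suffice, whereas sound α-vector programs can need $\exp(\Omega(N^{1/4}/\log^2N))$ (Theorem 4).

## 2 Background

This section fixes notation and reviews how earlier methods generalize values between occupancy states.

### 2.1 Problem Formulation

A zs-POSG is a tuple $M=(X,U,Z,p,r,s_0,\gamma,\ell)$. Player $\bullet$ maximizes and player $\circ$ minimizes. The sets $X$ of hidden states, $U=U^\bullet\times U^\circ$ of controls and $Z=Z^\bullet\times Z^\circ$ of observations are finite. Control $u$ in state $x$ earns $r_{xu}\in[-c,c]$ and leads to state $y$ and observation $z$ with probability $p^{uz}_{xy}$. The initial state has law $s_0$, the discount factor is $\gamma\in[0,1)$, and there are $\ell$ stages. A player's *history* consists of its own past controls and observations.

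A *plan* at stage $\tau$ is a mixture of deterministic policies for stages $\tau,\dots,\ell-1$ that use only what the player does and observes from stage $\tau$ on. By Kuhn's theorem, plans are equivalent to behavioural policies. Let $g_\tau(x,\pi,\sigma)$ be the expected discounted return of plans $\pi$ and $\sigma$ from state $x$. It is bounded in absolute value by $C_\tau$, where $C_\ell=0$ and $C_\tau=c+\gamma C_{\tau+1}$. The *exploitability* of a policy of $\bullet$ is the value of the game minus the policy's worst-case return, and symmetrically for $\circ$.

### 2.2 Problem Reformulation

An *occupancy state* $s$ is a distribution on $X\times O^\bullet\times O^\circ$, where $O^\bullet$ and $O^\circ$ are finite sets of *labels*. Each player sees its own label. We write $S_\tau$ for the states reachable at stage $\tau$, whose labels are histories, but we also allow arbitrary labels. An $m\times m'$ state has at most $m$ labels for $\bullet$ and at most $m'$ for $\circ$.

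The *slice* of $s$ at $o^\circ$ is $s_{o^\circ}=s(\cdot,\cdot,o^\circ)$. A normalized slice is a conditional occupancy state, or *belief* for short. For beliefs $b=(b_j)$ and a probability vector $q$, the state $q\odot b$ has slices $q_jb_j$.

Decision rules $a=(a^\bullet,a^\circ)$ map labels to distributions over controls. They give an expected reward $R(s,a)$ and a next state $T(s,a)$, in which each label is extended by its owner's control and observation. The optimal value functions satisfy $\upsilon^*_\ell=0$ and $\upsilon^*_\tau=\mathbb B\upsilon^*_{\tau+1}$, where
$$
(\mathbb B\upsilon)(s)=\max_{a^\bullet}\min_{a^\circ}\big[R(s,a)+\gamma\,\upsilon(T(s,a))\big].\tag{1}
$$
See [5], or Lemma A for arbitrary labels.

We also use one-shot games. Let $I$ be a finite set of *nodes* and $W\subset\mathbb R^{X\times I}$ a nonempty polytope. A *routing* $\rho:O^\bullet\to\triangle(I)$ acts on slices by $(\rho b)(x,i)=\sum_o b(x,o)\rho(i|o)$. Put
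$$
\phi_W(\mu)=\min_{\alpha\in W}\langle\mu,\alpha\rangle,\qquad
\operatorname{val}(s,W)=\max_\rho\sum_{o^\circ}\phi_W(\rho s_{o^\circ}).\tag{2}
$$
This is the value of the game in which the players see their labels, $\bullet$ picks a node $i$, $\circ$ picks a vertex $\alpha$ of $W$, and the payoff is $\alpha(x,i)$. The function $\phi_W$ is concave and positively homogeneous. The function $\upsilon^*_\tau$ has the form (2): take the deterministic plans as nodes and the convex hull of the vectors $g_\tau(\cdot,\cdot,\sigma)$ as $W$.

### 2.3 Uniform Continuity Properties

Existing operators rest on the following two properties.

**Theorem 2.1** (Adapted from Wiggers et al. [19] and Delage et al. [5]). *Suppose that $\bullet$ has one plan per label, and that these plans guarantee $w_j$ under belief $b_j$ for every $j$. Let $s$ have the same labels, with marginal $q$ on those of $\circ$. Then $\upsilon^*_\tau(s)\ge\sum_jq_jw_j-C_\tau\|s-q\odot b\|_1$.*

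This bound is *sound*, meaning that it never exceeds $\upsilon^*_\tau$. It leads to a program polynomial in the stored data and the number of histories [5]. However, it compares states only label by label.

**Theorem 2.2** (Adapted from Cunha et al. [4]). *On $S_\tau$, the function $\upsilon^*_\tau$ has the form*
$$
s\mapsto\max_{V\in\mathbb V}\sum_{o^\circ}\min_{\alpha\in V}\langle s_{o^\circ},\alpha\rangle,\tag{3}
$$
*where each $V$ lists the returns of one policy of $\bullet$ against the deterministic plans of $\circ$.*

For a finite family $\mathbb V$, the program of [7, Theorem 1] has $O(|\mathbb V|\max_V|V|\,|O^\circ||U^\circ||Z^\circ|)$ constraints. The accompanying update keeps one vector per sampled belief. For samples that are $\delta$-dense in $\|\cdot\|_1$, the error bound stated in [7, Theorem 3] is
$$
2c\delta\,\frac{1+\ell\gamma^{\ell+1}-(\ell+1)\gamma^\ell}{(1-\gamma)^2}=2c\delta\sum_{t=0}^{\ell-1}(t+1)\gamma^t.\tag{4}
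$$
The exploitability bound of [9] is four times (4). That of [8] measures density among beliefs and is not directly comparable.

Two small examples qualify these statements.

- *The program of [7] is a relaxation of the backup of (3).* Let $\bullet$ have two equally likely histories, let there be no choices or rewards, and take $\mathbb V=\{\{(1,0)\},\{(0,1)\}\}$. The backup is $\gamma/2$. The program lets each history choose its own $V$ and returns $\gamma$.
- *The sampled update is not always sound.* Let $\bullet$ hide a coin and lose $1$ if $\circ$ then guesses it. If the only sample has heads with probability $2/3$, the update keeps only the vector for guessing heads. It then assigns $0$ to the state in which the coin is surely tails, whose value is $-1$.

We therefore ask the following question.

> *What is the largest value that can be soundly inferred from a set of solved occupancy states, and can its backup be computed by a small linear program?*

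## 3 Exploiting the Tightest Continuity Property

Fix some plans of $\bullet$. The return vectors that $\circ$ can produce against them form a polytope. Representation (3) lists its vertices, and omitting a vertex can raise the minimum. We list valid inequalities instead, since omitting an inequality can only lower it.

A *library* $L$ at stage $\tau$ consists of a finite node set $I$ and pairs $(b_j,w_j)\in\triangle(X\times I)\times\mathbb R$, indexed by a finite set $J$, such that
$$
W_L=\big\{\alpha\in[-C_\tau,C_\tau]^{X\times I}:\ \langle b_j,\alpha\rangle\ge w_j\text{ for all }j\in J\big\}
$$
is nonempty. Its size is $|L|=|X||I|+|J|$. We write $\phi_L=\phi_{W_L}$ and $\upsilon_L=\operatorname{val}(\cdot,W_L)$. The library is *valid* if there are plans $(\pi_i)_{i\in I}$ such that $(g_\tau(x,\pi_i,\sigma))_{x,i}\in W_L$ for every plan $\sigma$ of $\circ$.

Linear programming duality gives
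$$
\phi_L(\mu)=\max_{\lambda\ge0}\Big[\sum_j\lambda_jw_j-C_\tau\Big\|\mu-\sum_j\lambda_jb_j\Big\|_1\Big].\tag{5}
$$
The bound of Theorem 2.1 results from the identity routing and one nonzero $\lambda_j$ per slice. In contrast, $\upsilon_L$ optimizes over all routings and all $\lambda$, and it is defined for states with any labels.

A *move* $\theta$ from $O^\bullet$ to $I$ consists of a decision rule $a^\bullet$ and numbers $\theta(o,u^\bullet,z^\bullet,i)\ge0$ with
$$
\sum_{u^\bullet}a^\bullet(u^\bullet|o)=1,\qquad\sum_i\theta(o,u^\bullet,z^\bullet,i)=a^\bullet(u^\bullet|o)\qquad\text{for all }o,u^\bullet,z^\bullet.\tag{6}
$$
It tells $\bullet$ which control to play and, after observing $z^\bullet$, which node to enter. For a slice $b$, define
$$
\begin{aligned}
r^\theta(b,u^\circ)&=\sum_{x,o,u^\bullet}b(x,o)\,a^\bullet(u^\bullet|o)\,r_{xu},\\
\mu^\theta(b,u^\circ,z^\circ)(y,i)&=\sum_{x,o,u^\bullet,z^\bullet}b(x,o)\,p^{uz}_{xy}\,\theta(o,u^\bullet,z^\bullet,i),\\
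Q^\theta_W(b)&=\min_{u^\circ}\Big[r^\theta(b,u^\circ)+\gamma\sum_{z^\circ}\phi_W\big(\mu^\theta(b,u^\circ,z^\circ)\big)\Big].
\end{aligned}
$$
The first two expressions are linear in the move. We write $Q^\theta_L$ when $W=W_L$.

**Theorem 1** [Proof in Appendix A]. *Let $s$ be any occupancy state and $L$ a library at stage $\tau+1$. The linear program in Figure 1 has optimum $(\mathbb B\upsilon_L)(s)$, and the rules $a^\bullet$ in its optimal solutions are exactly the greedy rules in (1). Its number of variables and constraints is*
$$
O\big((|O^\bullet||U^\bullet||Z^\bullet|+|O^\circ||U^\circ||Z^\circ|)\,|L|\big).
$$

$$
\boxed{\begin{aligned}
&\textbf{Maximize }\ \textstyle\sum_{o^\circ}\nu(o^\circ)\\
&\textbf{Subject to }\ (6)\text{ and, writing }h=(o^\circ,u^\circ,z^\circ),\\
&\quad\textstyle\nu(o^\circ)\le r^\theta(s_{o^\circ},u^\circ)+\gamma\sum_{z^\circ}\big[\sum_j\lambda_{hj}w_j-C_{\tau+1}\sum_{y,i}d_h(y,i)\big]&&\forall\,o^\circ,u^\circ\\
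&\quad\textstyle-d_h\le\mu^\theta(s_{o^\circ},u^\circ,z^\circ)-\sum_j\lambda_{hj}b_j\le d_h&&\forall\,h\\
&\textbf{Variables }\ a^\bullet,\theta,\lambda\ge0,\quad\nu(o^\circ)\in\mathbb R,\quad d_h\in\mathbb R^{X\times I}
\end{aligned}}
$$

*Figure 1: The greedy linear program at occupancy state $s$.*

The *update* of a library $L_\tau$ at $s=q\odot b$ solves this program with $L=L_{\tau+1}$. It adds to $L_\tau$ a fresh node for each label of $\bullet$. For each $j$ with $q_j>0$, it adds the belief $b_j$, placed on the fresh nodes, with
$$
w_j=Q^\theta_{L_{\tau+1}}(b_j)=\nu(j)/q_j.
$$
Older beliefs are extended by zero.

**Theorem 2** [Proof in Appendix B].

*(a) If $L_\tau$ is valid, then at every occupancy state $s$ player $\bullet$ can guarantee $\upsilon_{L_\tau}(s)$ by routing its labels to the plans $\pi_i$. In particular $\upsilon_{L_\tau}\le\upsilon^*_\tau$.*

*(b) Let $L_{\tau+1}$ be valid and let $L_\tau$ be valid or empty. After the update at $s$, the library $L_\tau$ is valid, $\upsilon_{L_\tau}$ has decreased nowhere, and $\upsilon_{L_\tau}(s)\ge(\mathbb B\upsilon_{L_{\tau+1}})(s)$.*

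*(c) Fix a library $L$ at stage $\tau+1$. Replace the stages after $\tau$ by any finite game $g:X\times\Pi\times\Sigma\to[-C_{\tau+1},C_{\tau+1}]$ for which $L$ is valid. The resulting optimal value functions are at least $\upsilon_L$ at stage $\tau+1$ and at least $\mathbb B\upsilon_L$ at stage $\tau$. For one such $g$, both are equalities at every occupancy state.*

Part (c) is the sense in which the backup is tightest. An operator that knows the future only through $L$ and $C_{\tau+1}$, and that returns more than Figure 1 at even one state, is unsound. No stronger continuity property can be found for these data.

With $G$ samples of size $m\times m$ per stage, our program has $O(G|X|m^2|U||Z|)$ constraints. The program of [7] then has $|\mathbb V|=G$ and $|V|$ up to $Gm$, so its bound is quadratic in $G$. That program is also a restriction of the same backup. It arises from Lemma A by taking $W=\prod_V\operatorname{conv}V$, routing each history to its own copy in some $V$, and choosing $V$ before $z^\bullet$ is seen.

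Several ingredients have precedents. The pairs $(b_j,w_j)$ are the data stored in [5] and in subgame re-solving [3]. Formula (5) has the form of the Lipschitz hull used for one-sided games [11]. The variables $\theta$ are sequence-form variables [13], as in bounded policy iteration [17]. Routings and the weights $\lambda$ play the role of the two players' garblings in the comparison of information structures by Gensbittel, Pęski and Renault [10]. Part (c) is a many-sample analogue of their duality theorem.

## 4 Point-Based Value Iteration

Algorithm 1 applies the update to nonempty finite samples $\bar S_0=\{s_0\},\bar S_1,\dots,\bar S_{\ell-1}$. The samples need not be reachable. Exchanging the players gives a policy for $\circ$.

> **Algorithm 1: PBVI with libraries.**
> 1. Let $L_\ell$ have one node and no inequality.
> 2. For $\tau=\ell-1,\dots,0$, start from an empty $L_\tau$ and update it at each $s\in\bar S_\tau$.
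> 3. Return $\upsilon_{L_0}(s_0)$ and the policy of Theorem 2(a).

We measure density with the value-based distance of [10], extended to mixtures of samples:
$$
\operatorname{dist}(s,\bar S)=\min_{\xi\in\triangle(\bar S)}\ \sup_W\Big|\operatorname{val}(s,W)-\sum_{s'\in\bar S}\xi(s')\operatorname{val}(s',W)\Big|.
$$
Here $W$ ranges over polytopes in $[-1,1]^{X\times I}$ for all finite $I$. These describe all finite one-shot games with payoffs in $[-1,1]$, so the definition is the same for both players. If $s'\in\bar S$ has the same labels as $s$, then $\operatorname{dist}(s,\bar S)\le\|s-s'\|_1$.

We also prove a guarantee that does not require covering the reachable states. A *certificate of width $m$* has, at each stage $0,\dots,\ell$, any finite number of *groups*. Group $k$ has:

- its own set $I_k$ of at most $m$ nodes;
- at most $m$ beliefs $b_{kj}\in\triangle(X\times I_k)$, with numbers $w_{kj}$;
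- before stage $\ell$, a move $\theta_k$ from $I_k$ to the nodes of the next stage.

Stage $0$ has one group, with one node and the single belief $s_0$. Its number $w$ is the *value* of the certificate. At stage $\ell$ all $w_{kj}$ are zero. At earlier stages, for each $k,j,u^\circ$ there must be weights $\lambda^{z^\circ}_{k'j'}\ge0$ on the next-stage beliefs with
$$
\begin{aligned}
\mu^{\theta_k}(b_{kj},u^\circ,z^\circ)&=\sum_{k',j'}\lambda^{z^\circ}_{k'j'}\,b_{k'j'}\quad\text{for all }z^\circ,\\
w_{kj}&\le r^{\theta_k}(b_{kj},u^\circ)+\gamma\sum_{z^\circ,k',j'}\lambda^{z^\circ}_{k'j'}\,w_{k'j'}.
\end{aligned}\tag{7}
$$
A certificate describes a policy of $\bullet$ and proves a guarantee for it against an opponent who is told $(k,j)$. The notion is related to self-generation [1] and to covers of the beliefs reached by a single good policy [12].

**Theorem 3** [Proof in Appendix C]. *Let $E(\delta)=2c\delta\sum_{t=1}^{\ell-1}t\gamma^t$. The policy returned by Algorithm 1 guarantees $\upsilon_{L_0}(s_0)$. Moreover:*

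*(a) If $\operatorname{dist}(s,\bar S_\tau)\le\delta$ for all $1\le\tau<\ell$ and all $s\in S_\tau$, then $\upsilon_{L_0}(s_0)\ge\upsilon^*_0(s_0)-E(\delta)$.*

*(b) If $\operatorname{dist}(s,\bar S_\tau)\le\delta$ for all $1\le\tau<\ell$ and all $m\times m$ states $s$, then $\upsilon_{L_0}(s_0)\ge w-E(\delta)$ for the value $w$ of every certificate of width $m$.*

Since $E(\delta)$ is at most $\gamma$ times (4), part (a) gives a smaller bound than [7, 9], for exploitability, under a weaker hypothesis. Part (b) says that one fixed grid of small states competes with every certificate of width $m$, even one with exponentially many groups.

For $D\ge1$, let $M_D$ be the game in which, at each stage $\tau\ge D$, player $\circ$ is also told the hidden state and the history of $\bullet$ at stage $\tau-D$. Let $H=\min\{\ell,1/(1-\gamma)\}$, so that returns are bounded by $cH$.

**Corollary 1** [Proof in Appendix D]. *Let $0<\epsilon\le1$, $D\ge1$ and $m=|X|(|U||Z|)^D$.*

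*(a) In every zs-POSG, a fixed grid of at most $(18H/\epsilon)^{|X|m^2}$ states of size $m\times m$ yields a policy that guarantees the value of $M_D$ minus $\epsilon cH$.*

*(b) The same grid yields exploitability at most $\epsilon cH$ for both players in either of these cases:*

- *at every stage $\tau>D$, each player's history determines the other's history at stage $\tau-D$;*
- *at every stage $\tau>D$, the history of $\circ$ determines the hidden state and the history of $\bullet$ at stage $\tau-D$.*

*(c) Suppose that $|X|=2$ and that the history of $\circ$ always determines that of $\bullet$. Let $n=\lceil\sqrt{10H/\epsilon}\rceil$. Then at most $(9n^2)^{4n}$ states of size $1\times2n$ yield exploitability at most $\epsilon cH$ for both players.*

For fixed $|X|,|U|,|Z|$ and $D$, the programs in (a) and (b) have size polynomial in $H/\epsilon$. In (c) their size is $2^{\tilde O(\sqrt{H/\epsilon})}$, although $\circ$ may hold exponentially many distinct private beliefs. Programs indexed by histories, including the sequence form [13], have size exponential in the horizon. Recursive formulas for games with delayed or common information are classical [18, 15]. Here one operator produces policies with proven guarantees for both players, without being told what information they share.

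## 5 Comparison with α-Vector Programs

We now compare the sizes that the two representations need in order to be sound and accurate. Let $N$ be the larger of the two players' numbers of histories at stage $\ell$.

**Theorem 4** [Proof in Appendix E].

*(a) Every zs-POSG has samples with $|\bar S_\tau|\le N+1$ on which Algorithm 1 returns an optimal policy, however ties are broken. Each program solved has $O(|X|N^3)$ constraints.*

*(b) For each $t\ge1$ there is a zs-POSG with $O(t^3)$ states, two controls and at most two observations per player, $c=1$ and $\ell=2t+1$, whose optimal value is $0$ at every stage of optimal play, with the following property. Let $\mathbb V$ be a stage-$t$ family whose vectors have entries in $[-C_t,C_t]$ and for which (3) is at most $\upsilon^*_t$ on $S_t$. Suppose that (3) is at least $-1/8$ somewhere on $S_t$, or that the program of [7] has optimum at least $-1/8$ somewhere on $S_{t-1}$. Then some $V\in\mathbb V$ satisfies*
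$$
|V|\ge\tfrac12\exp\!\big(2^t/(20000\,\ell^2)\big).
$$

The bound on the entries holds for every vector of expected returns. In part (b) we have $N=4^{2t+1}$, so the number of vectors is $\exp(\Omega(N^{1/4}/\log^2N))$. A program with one constraint per vector is at least this large, whatever samples and update rule produced $\mathbb V$.

## 6 Conclusion

Storing inequalities and optimizing the routing gives an exact, sound backup that cannot be tightened on the same data. It needs exponentially fewer constraints than sound α-vector backups on some games. Because it ignores the names of histories, it can also work with samples of fixed size at every stage.

These results have limits. The samples in Theorem 4(a) are built from an optimal policy, so that statement measures the representation and is not a sampling rule. For unrestricted games we do not claim a better worst-case running time than the sequence form. The grids of Corollary 1 are exponential in $|X|m^2$, and we report no experiments. Choosing small samples adaptively is the natural next problem.

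## References

[1] D. Abreu, D. Pearce, E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.

[2] K. J. Åström. Optimal control of Markov processes with incomplete state information. *J. Math. Anal. Appl.*, 1965.

[3] N. Burch, M. Johanson, M. Bowling. Solving imperfect information games using decomposition. *AAAI*, 2014.

[4] R. F. Cunha, J. Castellini, J. Peralez, J. S. Dibangoye. On convex optimal value functions for POSGs. Preprint, 2023.

[5] A. Delage, O. Buffet, J. S. Dibangoye, A. Saffidine. HSVI can solve zero-sum partially observable stochastic games. *Dynamic Games and Applications*, 2023. arXiv:2210.14640.

[6] J. S. Dibangoye, C. Amato, O. Buffet, F. Charpillet. Optimally solving Dec-POMDPs as continuous-state MDPs. *JAIR*, 2016.

[7] E. Escudie, M. Sabatelli, J. S. Dibangoye. ε-Optimally solving zero-sum POSGs. arXiv:2406.00054, 2024.

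[8] E. Escudie, M. Sabatelli, O. Buffet, J. S. Dibangoye. ε-Optimally solving two-player zero-sum POSGs. arXiv:2511.11282, 2025.

[9] E. Escudie, M. Sabatelli, J. S. Dibangoye. An ε-optimal sequential approach for solving zs-POSGs. arXiv:2602.24092, 2026.

[10] F. Gensbittel, M. Pęski, J. Renault. Value-based distance between information structures. *Theoretical Economics*, 2022. arXiv:2109.06656.

[11] K. Horák, B. Bošanský, M. Pěchouček. Heuristic search value iteration for one-sided partially observable stochastic games. *AAAI*, 2017.

[12] D. Hsu, W. S. Lee, N. Rong. What makes some POMDP problems easy to approximate? *NIPS*, 2007.

[13] D. Koller, N. Megiddo, B. von Stengel. Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior*, 1996.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[15] A. Nayyar, A. Gupta. Information structures and values in zero-sum stochastic games. *American Control Conference*, 2017.

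[16] J. Pineau, G. Gordon, S. Thrun. Point-based value iteration: an anytime algorithm for POMDPs. *IJCAI*, 2003.

[17] P. Poupart, C. Boutilier. Bounded finite state controllers. *NIPS*, 2003.

[18] H. E. Scarf, L. S. Shapley. Games with partial information. *Contributions to the Theory of Games III*, 1957.

[19] A. J. Wiggers, F. A. Oliehoek, D. M. Roijers. Structure in the value function of two-player zero-sum games of incomplete information. arXiv:1606.06888, 2016.

## A Proof of Theorem 1

We use the minimax theorem for continuous concave-convex functions on a product of compact convex sets.

Given a polytope $W\subset\mathbb R^{X\times I}$, define a polytope $\widehat W$ as follows. Its nodes are the pairs $(u^\bullet,f)$ with $f:Z^\bullet\to I$. It is the convex hull of the vectors
$$
(x,(u^\bullet,f))\mapsto r_{xu}+\gamma\sum_{y,z}p^{uz}_{xy}\,\alpha_{z^\circ}(y,f(z^\bullet)),
$$
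one for each control $u^\circ$ and each choice of vertices $(\alpha_{z^\circ})_{z^\circ\in Z^\circ}$ of $W$. Thus $\widehat W$ is the normal form of one stage of $M$ followed by the game $W$. If the entries of $W$ are bounded by $C_{\tau+1}$, those of $\widehat W$ are bounded by $C_\tau$.

**Lemma A.** *Let $\upsilon=\operatorname{val}(\cdot,W)$. For each $s$ and $a^\bullet$,*
$$
\min_{a^\circ}\big[R(s,a)+\gamma\upsilon(T(s,a))\big]=\max_{\theta\text{ with rule }a^\bullet}\ \sum_{o^\circ}Q^\theta_W(s_{o^\circ}).\tag{8}
$$
*Moreover $\mathbb B\upsilon=\operatorname{val}(\cdot,\widehat W)$.*

*Proof.* A routing $\rho$ of the extended labels defines the move
$$
\theta(o,u^\bullet,z^\bullet,i)=a^\bullet(u^\bullet|o)\,\rho(i|o,u^\bullet,z^\bullet).
$$
Every move with rule $a^\bullet$ arises in this way. The routed slice of $T(s,a)$ at $(o^\circ,u^\circ,z^\circ)$ is $a^\circ(u^\circ|o^\circ)\,\mu^\theta(s_{o^\circ},u^\circ,z^\circ)$. By homogeneity of $\phi_W$, the bracket in (8) equals
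$$
\max_{\theta\text{ with rule }a^\bullet}\ \sum_{o^\circ,u^\circ}a^\circ(u^\circ|o^\circ)\Big[r^\theta(s_{o^\circ},u^\circ)+\gamma\sum_{z^\circ}\phi_W\big(\mu^\theta(s_{o^\circ},u^\circ,z^\circ)\big)\Big].
$$
The sum is concave in $\theta$ and linear in $a^\circ$. Exchanging the minimum with the maximum, and minimizing separately at each $o^\circ$, gives (8).

Next, a routing $\hat\rho$ to the nodes of $\widehat W$ defines a move: $\theta(o,u^\bullet,z^\bullet,i)$ is the probability under $\hat\rho(\cdot|o)$ that the control is $u^\bullet$ and $f(z^\bullet)=i$. Every move arises in this way, by drawing $u^\bullet$ first and then the values $f(z^\bullet)$ independently. Minimizing over $u^\circ$ and each $\alpha_{z^\circ}$ gives $\phi_{\widehat W}(\hat\rho b)=Q^\theta_W(b)$. Maximizing (8) over $a^\bullet$ now proves the second claim. ∎

*Proof of Theorem 1.* Fix a move $\theta$. In Figure 1, each $h$ has its own variables $\lambda_h$ and $d_h$. By (5) at stage $\tau+1$, the largest feasible value of the bracket indexed by $h$ is $\phi_L(\mu^\theta(s_{o^\circ},u^\circ,z^\circ))$. Hence the largest feasible $\nu(o^\circ)$ is $Q^\theta_L(s_{o^\circ})$, and these maxima are attained simultaneously. Equation (8) identifies the optimum and the optimal rules.

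Each $h$ contributes $O(|X||I|+|J|)$ variables and constraints. The move contributes $O(|O^\bullet||U^\bullet||Z^\bullet||I|)$. ∎

## B Proof of Theorem 2

(a) Let $\rho$ attain the maximum in (2). Player $\bullet$ draws $i$ from $\rho(\cdot|o^\bullet)$ and follows $\pi_i$. If $\circ$ uses plan $\sigma$ at label $o^\circ$, that label contributes
$$
\sum_{x,i}(\rho s_{o^\circ})(x,i)\,g_\tau(x,\pi_i,\sigma)\ge\phi_{L_\tau}(\rho s_{o^\circ})
$$
by validity. Summing over $o^\circ$ proves (a).

(b) Give the fresh node $o$ the following plan $\pi_o$. Draw $u^\bullet$ from $a^\bullet(\cdot|o)$ and observe $z^\bullet$. Then draw $i$ with probability $\theta(o,u^\bullet,z^\bullet,i)/a^\bullet(u^\bullet|o)$ and follow the plan $\pi_i$ of $L_{\tau+1}$.

Let $\sigma$ be a deterministic plan of $\circ$, with first control $u^\circ$ and continuations $\sigma_{z^\circ}$. Put $\alpha=(g_\tau(x,\pi_o,\sigma))_{x,o}$ and $\alpha_{z^\circ}=(g_{\tau+1}(y,\pi_i,\sigma_{z^\circ}))_{y,i}$. Each $\alpha_{z^\circ}$ lies in $W_{L_{\tau+1}}$, so
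$$
\langle b_j,\alpha\rangle=r^\theta(b_j,u^\circ)+\gamma\sum_{z^\circ}\big\langle\mu^\theta(b_j,u^\circ,z^\circ),\alpha_{z^\circ}\big\rangle\ge Q^\theta_{L_{\tau+1}}(b_j)=w_j.
$$
The entries of $\alpha$ are returns, so they lie in $[-C_\tau,C_\tau]$. Mixed plans $\sigma$ follow by convexity, and the old inequalities involve only old nodes. Thus the updated library is valid.

Old routings remain available and the old inequalities remain in force, so $\upsilon_{L_\tau}$ does not decrease. Routing each label of $s$ to its fresh node gives $\upsilon_{L_\tau}(s)\ge\sum_jq_jw_j$. This equals $(\mathbb B\upsilon_{L_{\tau+1}})(s)$ by Theorem 1.

(c) Let $W_g$ be the convex hull of the vectors $g(\cdot,\cdot,\sigma)$ for $\sigma\in\Sigma$. The optimal value function at stage $\tau+1$ is $\operatorname{val}(\cdot,W_g)$. By Lemma A, the one at stage $\tau$ is $\mathbb B\operatorname{val}(\cdot,W_g)$. The proof of (a) gives $\upsilon_L\le\operatorname{val}(\cdot,W_g)$, and $\mathbb B$ is monotone.

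For equality, let $\Pi=I$, let $\Sigma$ be the vertex set of $W_L$, and put $g(x,i,\alpha)=\alpha(x,i)$. Then $L$ is valid with $\pi_i=i$, and $W_g=W_L$. ∎

## C Proof of Theorem 3

The library $L_\ell$ is valid, so by Theorem 2 all the libraries are valid and the policy guarantees $\upsilon_{L_0}(s_0)$.

By Lemma A, both $\mathbb B\upsilon_{L_{\tau+1}}$ and $\upsilon_{L_\tau}$ have the form $\operatorname{val}(\cdot,W)$ with entries bounded by $C_\tau$. By Theorem 2(b), the first is at most the second on $\bar S_\tau$. Average this inequality with the weights $\xi$ that attain $\operatorname{dist}(s,\bar S_\tau)$. For every occupancy state $s$, we obtain
$$
(\mathbb B\upsilon_{L_{\tau+1}})(s)\le\upsilon_{L_\tau}(s)+2C_\tau\operatorname{dist}(s,\bar S_\tau).\tag{9}
$$

Put $e_\ell=0$, $e_\tau=2C_\tau\delta+\gamma e_{\tau+1}$ for $1\le\tau<\ell$, and $e_0=\gamma e_1$. Then
$$
e_0=2\delta\sum_{\tau=1}^{\ell-1}\gamma^\tau C_\tau=E(\delta).
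$$

(a) We show by backward induction that $\upsilon^*_\tau\le\upsilon_{L_\tau}+e_\tau$ on $S_\tau$. This holds at stage $\ell$. Successors of reachable states are reachable, so for $s\in S_\tau$,
$$
\upsilon^*_\tau(s)=(\mathbb B\upsilon^*_{\tau+1})(s)\le(\mathbb B\upsilon_{L_{\tau+1}})(s)+\gamma e_{\tau+1}\le\upsilon_{L_\tau}(s)+e_\tau.
$$
The last step uses (9), with $\operatorname{dist}(s_0,\bar S_0)=0$ when $\tau=0$.

(b) Fix a certificate. We show by backward induction that every stage-$\tau$ group $k$ has a routing $\rho_k$ from $I_k$ to the nodes of $L_\tau$ with
$$
\phi_{L_\tau}(\rho_kb_{kj})\ge w_{kj}-e_\tau\quad\text{for all }j.\tag{10}
$$
This is trivial at stage $\ell$ and for groups without beliefs.

Assume (10) at stage $\tau+1$, and let $\rho$ apply $\rho_{k'}$ on each group $k'$ of that stage. Following $\theta_k$ by $\rho$ gives a move $\theta$ into $L_{\tau+1}$, with $r^\theta=r^{\theta_k}$ and $\mu^\theta=\rho\mu^{\theta_k}$. By (7), concavity and homogeneity,
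$$
\phi_{L_{\tau+1}}\big(\mu^\theta(b_{kj},u^\circ,z^\circ)\big)\ge\sum_{k',j'}\lambda^{z^\circ}_{k'j'}\,(w_{k'j'}-e_{\tau+1}).
$$
Comparing total masses in (7) shows that the weights sum to $1$ over $z^\circ,k',j'$. Therefore
$$
Q^\theta_{L_{\tau+1}}(b_{kj})\ge w_{kj}-\gamma e_{\tau+1}\quad\text{for all }j.\tag{11}
$$

For any probability vector $q$, the state $q\odot b_k$ has size $m\times m$, and at stage $0$ it equals $s_0$. Lemma A, (11) and (9) give $\upsilon_{L_\tau}(q\odot b_k)\ge\sum_jq_jw_{kj}-e_\tau$. In other words,
$$
\min_q\max_{\rho_k}\sum_jq_j\big[\phi_{L_\tau}(\rho_kb_{kj})-w_{kj}\big]\ge-e_\tau.
$$
The sum is concave in $\rho_k$ and linear in $q$, so the minimax theorem gives (10). At stage $0$, (10) implies $\upsilon_{L_0}(s_0)\ge w-E(\delta)$. ∎

## D Proof of Corollary 1

**Lemma D.** *For each $D\ge1$ there is a certificate of width $|X|(|U||Z|)^D$ whose value is that of $M_D$. There is also a certificate of value $\upsilon^*_0(s_0)$ and width $N$, with one group per stage.*

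*Proof.* Fix an optimal behavioural policy of $\bullet$ in $M_D$. The nodes are the histories of $\bullet$, and the moves follow this policy and extend the history.

At a stage $\tau\ge D$, group the nodes by their prefix $k=o^\bullet_{\tau-D}$. Let $j$ consist of $x_{\tau-D}$ and the last $D$ controls and observations of $\circ$. At a stage $\tau<D$, use one group and let $j$ be the history of $\circ$. Keep only the pairs $(k,j)$ that can occur. The bounds on the width follow by counting.

With the policy fixed, $(x_t,o^\bullet_t)$ is a Markov chain controlled by $\circ$. Hence, given all that $\circ$ knows at stage $\tau$ of $M_D$, the law of this chain from stage $\max(0,\tau-D)$ to stage $\tau$ depends only on $(k,j)$. It follows that $(k,j)$ is the state of a Markov decision process for $\circ$.

Let $b_{kj}$ be the conditional law of $(x_\tau,o^\bullet_\tau)$, and let $w_{kj}$ be the optimal value of this process. Put $\lambda^{z^\circ}_{k'j'}=\Pr\{z^\circ,k',j'\mid k,j,u^\circ\}$. The identity in (7) is the law of total probability, and the inequality follows from the Bellman equation of the process. The value at stage $0$ is the worst-case return of the policy in $M_D$, which is the value of $M_D$.

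For the second statement, take $D>\ell$. ∎

We need three facts about occupancy states.

1. *Grids.* For $0<\delta\le1$, consider the distributions on $d$ points whose entries are multiples of $1/\lceil d/\delta\rceil$. They are $\delta$-dense in $\|\cdot\|_1$, and there are at most $\binom{\lceil d/\delta\rceil+d}{d}\le(9/\delta)^d$ of them. States with fewer labels can be padded with labels of probability zero.
2. *Common information.* If each player's label determines a variable $k$, the maximum in (2) separates over $k$. Hence $\operatorname{val}(s,W)=\sum_k\Pr\{k\}\operatorname{val}(s(\cdot\,|k),W)$.
3. *Proportional slices.* By homogeneity, $\operatorname{val}(s,W)$ is unchanged if labels of $\circ$ with proportional slices are merged, or if one label is split into such labels.

Also $E(\delta)\le2c\delta H^2$.

(a) Use the grid with $d=|X|m^2$ and $\delta=\epsilon/(2H)$. Apply Theorem 3(b) and Lemma D.

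(b) Let $s\in S_\tau$. If $\tau\le D$, then $s$ has size $m\times m$. Suppose that $\tau>D$.

In the first case, condition on the joint history at stage $\tau-D$. Each conditional state has size $m\times m$.

In the second case, condition on $k=o^\bullet_{\tau-D}$, which leaves $\bullet$ at most $m$ labels. As in Lemma D, the belief of $\circ$ depends only on $k$, on $x_{\tau-D}$ and on its last $D$ controls and observations. Merging therefore leaves $\circ$ at most $m$ labels.

In all cases, $\operatorname{val}(s,W)$ is a convex combination of values at $m\times m$ states, with weights and states independent of $W$. Replacing each of these states by a nearest grid point gives $\operatorname{dist}(s,\bar S_\tau)\le\delta$. Apply Theorem 3(a) to each player.

(c) Condition on the history of $\bullet$, which both players know. In each conditional state $\bullet$ has one label, so the state is a distribution over beliefs of $\circ$ in $\triangle(X)=[0,1]$. For a fixed routing and $W\subset[-1,1]^{X\times I}$, the function $f(b)=\phi_W(\rho b)$ is concave on $[0,1]$, with slopes in $[-2,2]$.

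Cut the distribution at the positions and at the quantiles that are multiples of $1/n$, splitting labels where necessary. This gives at most $2n$ pieces. Each has mass at most $1/n$ and lies in an interval of length at most $1/n$, and the intervals have disjoint interiors. Merge each piece into one label, whose belief is the mean of the piece.

On each interval, $f$ exceeds its chord by at most the length of the interval times the drop of its slope in the interior. These drops sum to at most $4$. Merging therefore changes the integral of $f$ by at most $4/n^2$. This holds for every routing, so $\operatorname{val}(\cdot,W)$ changes by at most $4/n^2$.

The grid with $d=4n$ and radius $1/n^2$ now gives $\operatorname{dist}(s,\bar S_\tau)\le5/n^2$ on $S_\tau$. Since $E(5/n^2)\le10cH^2/n^2\le\epsilon cH$, Theorem 3(a) completes the proof. ∎

For rational data, the bit length of the coefficients can be controlled by rounding each $w_j$ down to a multiple of some $\eta>0$. This preserves validity and adds at most $\eta$ to the right side of (9), hence at most $H\eta$ to the final error. The running time is then polynomial in the input length, $\ell$, the total size of the samples and $\log(1/\eta)$.

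## E Proof of Theorem 4

**(a)** Take the certificate of Lemma D with one group per stage. We choose the samples backward in time so that (10) holds with $e_\tau=0$.

Suppose this is done at stage $\tau+1$. Let $(b_j,w_j)_{j\le n}$, with $n\le N$, be the pairs of the certificate at stage $\tau$. The argument for (11) shows that $w$ belongs to
$$
\mathcal P=\big\{w'\in\mathbb R^n:\ \text{some move }\theta\text{ has }w'_j\le Q^\theta_{L_{\tau+1}}(b_j)\text{ for all }j\big\}.
$$
Each $Q^\theta_{L_{\tau+1}}(b_j)$ is concave and piecewise linear on the polytope of moves. Hence $\mathcal P$ is a polyhedron whose recession cone is the nonpositive orthant. By Carathéodory's theorem, $w\le\sum_k\xi_kw^k$ for a convex combination of at most $n+1$ vertices $w^k$ of $\mathcal P$.

Each $w^k$ is the unique maximizer over $\mathcal P$ of some linear function $\langle q^k,\cdot\rangle$. Since $\mathcal P$ is closed downward, uniqueness forces every entry of $q^k$ to be positive. Normalize $q^k$ to sum to $1$, and let $\bar S_\tau$ consist of the states $q^k\odot b$. At stage $0$ this gives $\{s_0\}$.

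By Theorem 1 and uniqueness, the update at $q^k\odot b$ stores the numbers $w^k_j$, whichever optimal solution it uses. Route each node of the certificate to its $k$-th fresh copy with probability $\xi_k$. This routing $\rho$ satisfies
$$
\phi_{L_\tau}(\rho b_j)\ge\sum_k\xi_kw^k_j\ge w_j,
$$
which completes the induction. Hence $\upsilon_{L_0}(s_0)\ge\upsilon^*_0(s_0)$, and the returned policy is optimal by Theorem 2.

Each library has size at most $(N+1)(|X|+1)N$, so Theorem 1 gives $O(|X|N^3)$ constraints.

**(b)** *The game.* Let $n=2^t$ and $\gamma=1-1/(4t)$, so that $\gamma^{2t}\ge1/2$. Choose a prime $P$ with $4t\le P\le8t$. The initial state contains a uniform key $\kappa\in\mathbb F_P$ and an independent uniform bit, both hidden. Player $\bullet$ never receives an informative observation.

1. In stages $0,\dots,t-1$, player $\bullet$ plays a string $\omega\in\{0,1\}^t$. Player $\circ$ receives a constant observation.
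2. In stages $t,\dots,2t-1$, player $\bullet$ plays a string $\omega'$. Player $\circ$ observes its bits if the hidden bit is $1$, and independent uniform bits otherwise.
3. At stage $2t$, player $\circ$ guesses the hidden bit. Its earlier controls have no effect.

The only reward is at stage $2t$. It is $-1$ if the guess is correct or if $\sum_i(\omega_i-\omega'_i)\kappa^{i-1}\ne0$ in $\mathbb F_P$, and $+1$ otherwise. The state stores the stage, the key, the bit and the running sum, so $|X|=O(t^3)$.

Guessing at random holds $\bullet$ to at most $0$ from any stage. Choosing $\omega$ uniformly and playing $\omega'=\omega$ guarantees $0$. Thus the value is $0$, and it remains $0$ along optimal play.

In a state $s\in S_t$, all histories of $\circ$ have the same belief. This belief is a linear function of the law $\eta$ of $\omega$, and every law $\eta$ is reachable. We claim that
$$
\upsilon^*_t(s)\le-\gamma^t/2\quad\text{if }\eta\text{ is supported on a set }A\text{ with }|A|\le n/2.\tag{12}
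$$
Let $\circ$ guess $1$ exactly when the string it observes lies in $A$. The pair $(\omega,\omega')$ is independent of the key and the hidden bit.

- If $\omega'=\omega$, the guess is correct with probability at least $3/4$.
- If $\omega'\ne\omega$, the test polynomial is nonzero and has fewer than $t$ roots. The sum is then nonzero with probability at least $3/4$.

In both cases the expected final reward is at most $-1/2$. This proves (12).

*Reduction to one set $V$.* For each stored vector $\alpha$, let $\tilde\alpha(\omega)$ be $\gamma^{-t}$ times its value at the belief produced by the string $\omega$. Then $|\tilde\alpha(\omega)|\le2C_t\le2\ell$. For nonnegative measures $\mu$ on strings, put $f_V(\mu)=\min_{\alpha\in V}\langle\mu,\tilde\alpha\rangle$. Soundness, (12) and homogeneity give
$$
\min_{\alpha\in V}\big\langle\mu,\tilde\alpha+\tfrac12\big\rangle\le0\quad\text{for every }V\in\mathbb V\text{ and every }\mu\ge0\text{ with }|\operatorname{supp}\mu|\le n/2.\tag{13}
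$$

On $S_t$, the function (3) equals $\gamma^t\max_Vf_V(\eta)$. On $S_{t-1}$, the optimum of the program of [7] equals $\gamma^{t+1}\sum_Vf_V(\mu_V)$. Here $\mu_V(\omega)$ is the probability, under an optimal solution, that the string is $\omega$ and that $V$ is selected. The total mass of the $\mu_V$ is $1$. Since $\gamma^{t+1}\ge1/2$, either hypothesis provides a set $V$ and a distribution $\eta$ with $f_V(\eta)\ge-1/4$. That is,
$$
\big\langle\eta,\tilde\alpha+\tfrac12\big\rangle\ge\tfrac14\quad\text{for all }\alpha\in V.\tag{14}
$$

*Counting the vectors.* Define a random measure $\mu$ with mean $\eta$ as follows. If $\eta(\omega)>4/n$, put $\mu(\omega)=\eta(\omega)$. There are fewer than $n/4$ such strings. For each other string, independently, put $\mu(\omega)=8\eta(\omega)$ with probability $1/8$, and $\mu(\omega)=0$ otherwise.

By Markov's inequality, with probability at least $1/2$ at most $n/4$ strings of the second kind are kept. In that event, (13) shows that some $\alpha\in V$ has $\langle\mu,\tilde\alpha+\frac12\rangle\le0$.

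Now fix $\alpha\in V$. By (14), the variable $\langle\mu,\tilde\alpha+\frac12\rangle$ has mean at least $1/4$. Its random terms are independent, and the term for $\omega$ lies in an interval of length at most $24\ell\,\eta(\omega)$. The squared lengths sum to at most $576\ell^2\cdot4/n$. Hoeffding's inequality [14] gives
$$
\Pr\big\{\langle\mu,\tilde\alpha+\tfrac12\rangle\le0\big\}\le\exp\!\Big(-\frac{2\,(1/4)^2\,n}{2304\,\ell^2}\Big)=\exp\!\Big(-\frac{n}{18432\,\ell^2}\Big).
$$
A union bound over $V$ yields $|V|\exp(-n/(18432\,\ell^2))\ge1/2$, which proves (b). ∎
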